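\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On the Extreme Transient UDP Utilization in the Fluid Model of CHOKe: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CHOKe queue management scheme holds an unresponsive UDP flow to a small share of a link, provided that the flow sends at a fixed rate. When the rate is suddenly multiplied by a factor $\alpha$, the share first moves in the opposite direction. Eshete and Jiang found the extreme value of this excursion in a fluid model with many TCP flows, where the backlog and the TCP rate stay at their steady-state values for one queueing delay. Their proof passes through a differential equation for the distribution of packets along the queue. This paper proves the same theorem, in the same model and for every $\alpha\ge0$, from a single count of matching trials. The proof follows the ratio of TCP to UDP fluid from admission to departure, and uses no queue positions, packet velocities or calculus. It also gives the whole transient curve, and shows that in this model the transient UDP share is at most $1/(1+e\min\{\alpha,1\})$.
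\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Overview on Flow Protection}

A TCP flow slows down when it loses packets, while a UDP flow need not. If the two meet at a congested link, it falls to the router to protect the former. Giving each flow its own queue achieves this at the price of per flow state. Random Early Detection (RED)~\cite{RED} needs no such state, but it drops packets of all flows with the same probability, so a fast sender can still take most of the link.

\subsection{CHOKe}

Pan, Prabhakar and Psounis~\cite{PPP} obtained CHOKe by adding a \emph{matching trial} to RED. In a trial, an arrival is compared with a randomly selected queued packet, and the pair is discarded if they come from one flow. For one UDP flow competing with many TCP flows, models of CHOKe predict the following.
\begin{itemize}
\item \emph{Steady state}: At any constant sending rate, the UDP share of the link is at most $1/(1+e)\approx26.9\%$~\cite{WTL,TWL}.
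\item \emph{Transient regime}: After a step in the UDP rate, the share moves against the step for one queueing delay, and can rise far above $26.9\%$. The main theorem of Eshete and Jiang~\cite[Theorem~2]{EJ} gives its extreme value in closed form.
\end{itemize}

\subsection{Contribution of This Paper}

We give a short proof of the theorem of Eshete and Jiang under their assumptions. The only earlier proof known to us is the original one, which first solves for the composition of the queue at every position. The point of this paper is that the interior of the queue never has to be described. Each trial multiplies the TCP-to-UDP ratio of queued fluid by a fixed number, wherever that fluid is. The composition of departing fluid is therefore determined by how many trials it has met.

The ingredients come from earlier work. The thinning rule and the expression for the queueing delay are due to Tang, Wang and Low~\cite{WTL,TWL}, and are also used for steady-state analysis in~\cite{gCHOKe}. The division of the thinning between the old and new rates, and the use of the steady state to eliminate the backlog from the answer, both occur in~\cite{EJ}. Labeling fluid by its arrival time is standard for queues with abandonment; see, e.g.,~\cite{LW}. What we add is that, when applied to the ratio, these ideas prove the theorem without any of the lemmas of~\cite{EJ}.

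Two further results follow from the same count, and neither is needed for the main proof. The first extends the $26.9\%$ limit to the transient regime of the model. The second concerns a variant in which the thinning rule is kept, but the total output rate is held fixed in place of the TCP output rate. There, the formula remains a bound for the fluid that was queued at the time of the step.

\subsection{Structure of Paper}

Sec.~\ref{sec:model} states the model. Sec.~\ref{sec:motivation} illustrates the idea and reviews the original proof. Sec.~\ref{sec:transient} proves the theorem and two corollaries. Sec.~\ref{sec:evaluation} examines the assumption on the TCP rate, and Sec.~\ref{sec:conclusion} closes with a summary.

\section{System Model and Notation}\label{sec:model}

We use the model of~\cite{EJ}; see Table~\ref{tab:notation} for the notation. One UDP flow and many TCP flows share a FIFO queue. Up to time $0$ the queue is in a steady state with $x_0>0$, $b>1$, $0<h_0,\mu_0<1$ and $0\le r<1$. At time $0$ the UDP rate becomes $\alpha x_0$, where $\alpha\in[0,\infty)$.

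\begin{table}[h]\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{|l l|}
\hline
Symbol & Description\\
\hline
$C$ & link capacity\\
$r$ & RED drop probability\\
$x_0$, $\alpha x_0$ & UDP rate before and after time $0$\\
$b$ & steady-state backlog in packets\\
$h_0$ & steady-state UDP share of the backlog\\
$\rho_0(0)$ & steady-state UDP share of the admitted fluid\\
$\mu_0$ & steady-state UDP utilization\\
$\mu_0(t)$ & UDP utilization at time $t$\\
\hline
\end{tabular}
\end{table}

Call the fluid admitted in an infinitesimal time interval a \emph{slice}. Slices depart in their order of admission, and $\mu_0(t)$ is the UDP fraction of the slice that departs at time $t$~\cite[Eq.~(30)]{EJ}.

Every UDP arrival that survives RED makes one matching trial, which selects a given queued packet with probability $1/b$. Matching of TCP packets is neglected, since the TCP flows are many. In the fluid model this is expressed by the \emph{thinning rule}: $k$ trials multiply the UDP part of a queued slice by $(1-1/b)^k$, for any real $k\ge0$, and leave its TCP part intact.

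In the steady state, TCP fluid enters and leaves at rate $(1-\mu_0)C$, and UDP fluid is admitted at rate $x_0(1-r)(1-h_0)$. A newly admitted slice thus has TCP-to-UDP ratio
\begin{equation}\label{eq:a}
a:=\frac{1-\rho_0(0)}{\rho_0(0)}=\frac{(1-\mu_0)C}{x_0(1-r)(1-h_0)}.
\end{equation}
The \emph{transient regime} is the interval $[0,\tau]$, where
\begin{equation}\label{eq:tau}
\tau:=\frac{b(1-h_0)}{(1-\mu_0)C}
\end{equation}
is the quantity written $\tau(b)$ in~\cite{EJ}. The model makes two assumptions on this interval.
\begin{itemize}
\item[I:] The backlog $b$ in the thinning rule, and the probability $r$, keep their steady-state values.
\item[II:] TCP fluid continues to enter and leave at rate $(1-\mu_0)C$.
\end{itemize}

\textbf{Remark:} Nothing has been added to the hypotheses of~\cite{EJ}. The assumption numbered II there mentions only TCP arrivals, but the unchanged TCP output rate is its Eq.~(20), which is declared to hold in the transient regime and is used in its Eq.~(29). That paper also sets $r=0$, which we do not need to do.

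\section{Motivation and Background}\label{sec:motivation}

\subsection{Motivating Example}

For $x_0=2C$, the rounded steady-state values in~\cite{EJ} are $\rho_0(0)=60\%$ and $\mu_0=25\%$. A slice enters with TCP-to-UDP ratio $2/3$ and leaves with ratio $3$. Its stay in the queue has multiplied the ratio by $4.5$.

Now reduce the UDP rate to a quarter. The last slice admitted before the change meets a quarter of the usual number of trials. It should therefore leave with ratio $\frac23\cdot4.5^{1/4}\approx0.97$, which is a UDP utilization of about $51\%$. For this scenario,~\cite[Table~II]{EJ} reports $50.8\%$ from the model and $49.3\%$ from simulation with a $0.4$ms window.

\subsection{Background on the Original Proof}

The proof in~\cite{EJ} builds on the spatial distribution model of~\cite{TWL}. It assigns a velocity, a UDP fraction and an accumulated delay to each queue position. It differentiates the thinning rule with respect to position and integrates the resulting differential equation (Lemma~1 there). It then moves the fluid from each position to the head and converts velocities into utilizations (Lemma~7). Finally, it computes the case $\alpha=1$ separately (Lemma~8) and substitutes the outcome into the general case. The next section replaces this chain by the calculation of the example.

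\section{Analysis of the Transient Regime}\label{sec:transient}

\subsection{Trial Counting Argument}

\begin{theorem}[Eshete and Jiang {\cite[Theorem~2]{EJ}}]\label{thm:main}
In the model of Sec.~\ref{sec:model}, for every $\alpha\in[0,\infty)$, the extreme UDP utilization in the transient regime is
\begin{equation}\label{eq:main}
\mu_0^*:=\mu_0(\tau)=\bigg[1+a\bigg(\frac{1-\mu_0}{a\mu_0}\bigg)^{\alpha}\bigg]^{-1}.
\end{equation}
It is the maximum of $\mu_0(t)$ on $[0,\tau]$ if $\alpha\le1$, and the minimum if $\alpha\ge1$.
\end{theorem}

\begin{proof}
Let $t\in[0,\tau]$. The slice admitted at time $t-\tau\le0$ finds $b(1-h_0)$ of TCP fluid ahead of it. That fluid is never dropped and drains at rate $(1-\mu_0)C$, so by~\eqref{eq:tau} the slice departs at time $t$.

The slice spends time $\tau-t$ under the old UDP rate and time $t$ under the new one. Hence it meets $n\,m(t)$ trials, where
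\[
n:=x_0(1-r)\tau,\qquad m(t):=\frac{(\tau-t)+\alpha t}{\tau}.
\]
Put $g:=(1-1/b)^{-n}>1$. By the thinning rule, these trials take the TCP-to-UDP ratio of the slice from $a$ to
\begin{equation}\label{eq:key}
\frac{1-\mu_0(t)}{\mu_0(t)}=a\,g^{m(t)}.
\end{equation}

At $t=0$ we have $m(0)=1$ and the steady-state utilization $\mu_0$, so $g=(1-\mu_0)/(a\mu_0)$. As $t$ goes from $0$ to $\tau$, the exponent $m(t)$ moves linearly from $1$ to $\alpha$. Since $g>1$, the utilization $\mu_0(t)=[1+ag^{m(t)}]^{-1}$ is nondecreasing if $\alpha\le1$ and nonincreasing if $\alpha\ge1$, and it ends at~\eqref{eq:main}.
\end{proof}

\textbf{Remark:} Eq.~\eqref{eq:key} describes the entire transient curve, and is equivalent to~\cite[Lemma~7]{EJ}. It says that the logarithm of the departing TCP-to-UDP ratio changes at a constant rate.

\subsection{Limits on the Transient Utilization}

The other theorem of~\cite{EJ} is now immediate.

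\begin{corollary}[{\cite[Theorem~1]{EJ}}]\label{cor:rho}
In the model of Sec.~\ref{sec:model}, $\mu_0(t)\le\rho_0(0)$ on $[0,\tau]$. Equality holds exactly when $\alpha=0$ and $t=\tau$.
\end{corollary}

\begin{proof}
We have $m(t)\ge0$, with equality exactly in the stated case. Apply~\eqref{eq:key} and $\rho_0(0)=1/(1+a)$.
\end{proof}

The next limit does not depend on the initial UDP rate.

\begin{corollary}\label{cor:e}
In the model of Sec.~\ref{sec:model}, for $t\in[0,\tau]$,
\[
\mu_0(t)\le\frac{1}{1+e\,m(t)}\le\frac{1}{1+e\min\{\alpha,1\}}.
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:a} and~\eqref{eq:tau}, $n=b/a$. Since $1-1/b\le e^{-1/b}$, we get $g\ge e^{1/a}$. The inequality $e^z\ge ez$ then gives $ag^{m(t)}\ge ae^{m(t)/a}\ge e\,m(t)$. Finally, $m(t)\ge\min\{\alpha,1\}$.
\end{proof}

For $\alpha=1$ this is the $26.9\%$ limit of~\cite{WTL,TWL}. For $\alpha=1/10$ the limit is $78.6\%$. By comparison,~\cite{EJ} obtains $75\%$ from the model and $72\%$ from simulation for a step from $10C$ to $C$.

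\section{Evaluation of Assumption II}\label{sec:evaluation}

Assumption~II is an approximation. If the link sends at total rate $C$, the TCP output rate has to vary with the UDP utilization, and the queueing delay varies with it. Consider therefore the following alternative.
\begin{itemize}
\item[II$'$:] After time $0$, fluid leaves at total rate $C$.
\end{itemize}
Counting trials shows in which direction~\eqref{eq:main} then errs. The proof is in the Appendix.

\begin{proposition}\label{prop:bound}
Suppose that Assumptions I and II$'$ hold until the fluid queued at time $0$ has left, and let $\mu_0^*$ denote the right-hand side of~\eqref{eq:main}. If $\alpha\notin\{0,1\}$, then every slice admitted in $(-\tau,0]$ departs with a UDP fraction strictly between $\mu_0$ and $\mu_0^*$.
\end{proposition}

The equality in Theorem~\ref{thm:main} thus depends on the fixed TCP output rate. Under II$'$, the formula is a lower bound for these slices when $\alpha>1$ and an upper bound when $0<\alpha<1$. Eshete and Jiang observed the same directions of error in their simulations. The proposition retains Assumption~I, so it does not account for the effect of a changing backlog on matching.

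\section{Conclusion}\label{sec:conclusion}

In the fluid model of~\cite{EJ}, with the backlog and TCP rate held fixed, a steady-state passage through a CHOKe queue multiplies the TCP-to-UDP ratio by $g=(1-\mu_0)/(a\mu_0)$. The last slice admitted before a rate change meets $\alpha$ times as many trials, so its ratio is multiplied by $g^\alpha$, and the slices ahead of it fall between these two cases. This proves the formula for the extreme utilization without solving for the spatial distribution. As in~\cite{EJ}, the statements concern the fluid model; the evidence that it approximates a packet queue is the simulation study given there.

\appendix

\subsection*{Proof of Proposition~\ref{prop:bound}}

\begin{proof}
For $u\in[0,\tau]$, let $D(u)$ be the departure time of the slice admitted at time $u-\tau$, and let $R(u)$ be its TCP-to-UDP ratio on departure. The steady state is the same as before, so $D(0)=0$ and $R(0)=ag=(1-\mu_0)/\mu_0$. The slice spends time $\tau-u$ under the old rate and time $D(u)$ under the new one. Counting trials as in~\eqref{eq:key},
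\begin{equation}\label{eq:R}
R(u)=a\,g^{1+f(u)/\tau},\qquad f(u):=\alpha D(u)-u.
\end{equation}

The slices with labels in $[u,u+du]$ contain $(1-\mu_0)C\,du$ of TCP fluid. Their total volume on departure is $1+1/R(u)$ times this amount, and it is sent at rate $C$. Hence
\begin{equation}\label{eq:D}
D'(u)=(1-\mu_0)\bigg(1+\frac1{R(u)}\bigg)=\frac{1+1/R(u)}{1+1/R(0)}.
\end{equation}
This is the analogue of the head-of-line waiting time equation in~\cite{LW}. By~\eqref{eq:R}, its right-hand side is a smooth positive function of $(u,D)$. It is bounded for $u\le\tau$ and $D\ge0$, because $R\ge a$ there. So~\eqref{eq:D} has a unique solution on $[0,\tau]$ with $D(0)=0$.

At any zero of $f$ we have $R=R(0)$, so $D'=1$ and $f'=\alpha-1\ne0$. Since $f(0)=0$, the function $f$ initially takes the sign of $\alpha-1$. It keeps this sign on $(0,\tau]$, because at a first return to zero its derivative would vanish or have the opposite sign. Now let $u\in(0,\tau]$.

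If $\alpha>1$, then $f>0$ on $(0,\tau]$, so $R>R(0)$ and $D'<1$ there. Thus $D(u)<u$, and
\[
0<f(u)<(\alpha-1)u\le(\alpha-1)\tau.
\]

If $0<\alpha<1$, then $f<0$ on $(0,\tau]$, so $R<R(0)$ and $D'>1$ there. Thus $D(u)>u$, and
\[
0>f(u)>(\alpha-1)u\ge(\alpha-1)\tau.
\]

In both cases~\eqref{eq:R} places $R(u)$ strictly between $ag$ and $ag^\alpha$. The UDP fraction $1/(1+R(u))$ therefore lies strictly between $\mu_0$ and $\mu_0^*$.
\end{proof}

\end{document}
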